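# Optimal Advice Querying under Budget Constraint for Non-clairvoyant Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

In $B$-clairvoyant scheduling, an algorithm minimizes the total completion time of $N$ jobs of unknown sizes, and may query $B$ of the sizes at moments of its choice. With $w=B/N$, Benomar and Perchet obtained the asymptotic competitive ratio $2-w^2$, and later $2-w$, by spending the whole budget at the start. We determine the optimal ratio. It equals $\rho(w)$ up to an error $O(N^{-1/12})$, where $\rho$ is given by a variational formula involving a single job. We also prove that $\rho(w)\le 2-w-\frac15w(1-w)$ and $1.415<\rho(1/2)\le1.44$. For every $w\in(0,1)$, this is below the known lower bound for algorithms that query only at the start, so delaying queries is necessary.

## 1 Introduction

Predictions allow online algorithms to improve on their worst-case guarantees [9, 12]. When they are expensive, only a few can be requested, and the algorithm has to decide where they are most useful [1, 7]. In scheduling, this decision involves a tradeoff in time. An early query avoids wasting work on a long job. A late query may turn out to be unnecessary, because the job has finished in the meantime. We show how to resolve this tradeoff optimally when the number of jobs is large.

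**$B$-clairvoyant scheduling** We use the model of Benomar and Perchet [1]. An instance $\mathcal J$ consists of $N$ jobs with sizes $x_1,\dots,x_N>0$, all available at time $0$ on one machine. Preemption is free, and the cost is the sum of the completion times. The size of a job is hidden until it finishes or is queried. Queries are exact and instantaneous, they can be made at any time, and at most $B\le N$ are allowed. We denote the optimal ratio of randomized algorithms by

$$\mathsf R(N,B)=\inf_{\mathsf{ALG}}\ \sup_{\mathcal J}\ \frac{\mathbf E[\mathsf{ALG}(\mathcal J)]}{\mathsf{OPT}(\mathcal J)}.$$

Without queries, round-robin is $2$-competitive, and this is asymptotically optimal [11].

### 1.1 Organization and contributions

Section 2 introduces a single-job problem and uses it to define a function $\rho$. Section 3 contains the main result, Theorem 3.5: uniformly in $B$,

$$\mathsf R(N,B)=\rho(B/N)+O(N^{-1/12}).$$

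The lower bound covers all adaptive querying strategies. The matching algorithm estimates the distribution of the sizes from a small sample, and then queries each job only if it survives a random amount of processing. No assumption is made on the sizes.

In Section 4 we bound $\rho$ explicitly. The table compares the resulting ratios with earlier ones, for $B/N\to w$ and $N\to\infty$.

| | $w=1/4$ | $w=1/2$ | $w=3/4$ |
|---|---|---|---|
| Upper bound of [1] | 1.938 | 1.750 | 1.438 |
| Upper bound of [2] | 1.750 | 1.500 | 1.250 |
| Lower bound of [2], queries at time $0$ | 1.717 | 1.457 | 1.217 |
| **Upper bound, Theorem 4.1** | **1.709** | **1.440** | **1.210** |
| **Lower bound, all algorithms, Theorem 4.3** | **1.676** | **1.415** | **1.176** |

### 1.2 Related work

Theorem 4.3 of [1] gives the ratio $2-\frac{B(B-1)}{N(N-1)}$. To our knowledge, the best later results are those of Benomar and Perchet [2], who assume that the sizes of $B$ uniformly random jobs are revealed at time $0$. They achieve $2-w-O(1/N)$. For $B=wN+o(N)$, they show that every algorithm in that setting has an asymptotic ratio of at least

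$$2-w-(3-2\sqrt2)\,w(1-w) \tag{1}$$

[2, Corollary 2.3 and the proof of Theorem 2.1]. Their hard instances have i.i.d. sizes, so (1) applies to any algorithm that makes all its queries at time $0$.

Delayed queries have been studied in queueing models. Shahout and Mitzenmacher [15] buy a prediction only for jobs that exceed a service limit, and Liu et al. [8] query a random fraction of such jobs. Our querying rule is of the same kind, with the limit drawn from an optimized distribution. In [4], information also arrives during execution, but at times the algorithm does not control.

In scheduling with a processing time oracle [5], queries consume machine time instead of a budget. For such models, Rozhoň [13] learns the size distribution from a sublinear sample and matches a fluid lower bound on bounded inputs. We follow this general plan, and need an additional truncation argument to obtain a multiplicative guarantee for arbitrary sizes.

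Our single-job problem adds a query to the game that defines the Gittins index [6, 14]; see also the optimality curves in [3]. The first part of the proof of Lemma 3.2 is a version of Weber's prevailing-charge argument [16].

## 2 A single job with a delayed query

The *age* of a job is the amount of processing it has received. A *size distribution* is the law of a positive random variable $X$ with finite mean. We write

$$S(t)=\mathbf P(X>t),\qquad M(t)=\mathbf E[\min\{X,t\}]=\int_0^tS,\qquad Q(v)=\inf\{t\ge0:S(t)\le v\},$$

with a subscript when the distribution needs to be named. In particular, $S_{\mathcal J}(t)$ is the fraction of jobs in $\mathcal J$ larger than $t$. The norm of $L^2(0,\infty)$ is denoted $\|\cdot\|$.

Let $D(i,j)$ be the work done on job $i$ before job $j$ finishes. A schedule without idle time costs $\sum_ix_i+\sum_{i\ne j}D(i,j)$, and

$$\mathsf{OPT}(\mathcal J)=\sum_ix_i+\sum_{i<j}\min\{x_i,x_j\}\ \ge\ \frac{N^2}2\|S_{\mathcal J}\|^2. \tag{2}$$

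Consider one job of size $X$. We pay for the work done on it, and may abandon it for a penalty $r\ge0$. Giving up at age $a$ costs $M(a)+rS(a)$. If we instead reach an age $\tau$ at which the size is revealed, we finish the job exactly when its remaining size is at most $r$, for a total expected cost $M(\tau+r)$. We therefore set, for $\tau\in[0,\infty]$,

$$V_\infty(r)=\inf_{a\ge0}\{M(a)+rS(a)\},\qquad V_\tau(r)=\min\{V_\infty(r),\,M(\tau+r)\}.$$

For a probability measure $\mu$ on $[0,\infty]$, let $V_\mu=\int V_\tau\,d\mu(\tau)$. This function is concave, and we denote its right derivative by $V_\mu'$. A query planned at age $\tau$ is needed only with probability $S(\tau)$, which leads to the following definitions for $w\ge0$:

$$\Gamma_X(w)=\inf\Big\{\|V_\mu'\|^2:\int S\,d\mu\le w\Big\},\qquad \rho_X(w)=\frac{\Gamma_X(w)}{\|S\|^2},\qquad \boxed{\rho(w)=\sup_X\rho_X(w).}$$

**Lemma 2.1.** *The following properties hold.*

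1. *$1\le\rho_X\le2$ for every $X$, and $\rho(w)=1$ for $w\ge1$.*
2. *$\rho(w)\ge2-w-(\frac4e-1)w(1-w)$ for $w\in[0,1]$. In particular, $\rho(0)=2$.*
3. *$\sqrt\rho$ is convex, and $\rho$ is non-increasing and $\frac32$-Lipschitz.*

The expression in the second item comes from exponential sizes. It was obtained in [2] for queries made at time $0$.

## 3 Optimal $B$-clairvoyant job scheduling

### 3.1 A lower bound for all querying strategies

The decision to query a job may depend on the whole history of the schedule. With independent sizes, however, the age at which the query would take place does not depend on the size of that job. This reduces any algorithm to the single-job problem.

**Lemma 3.1.** *If the $N$ sizes are independent copies of $X$, then every algorithm making at most $wN$ queries has expected cost at least $\frac{N^2}2\Gamma_X(w)$.*

### 3.2 Index algorithm with delayed queries

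Let $Y$ be a finitely supported size distribution with maximum $L$, and let $\mathcal G$ be its support together with $0$. The infimum $\Gamma_Y(w)$ is attained by a measure $\mu$ on $\mathcal G$, which solves a convex quadratic program (Appendix B.2). For $\tau,c\in\mathcal G$, define

$$W_\tau(c)=\mathbf E[Y\mathbb 1(Y\le c)]+\min\{c,\tau\}\,S_Y(c).$$

Let $c_\tau(r)$ be the largest minimizer of $W_\tau(c)+rS_Y(c)$ over $c\in\mathcal G$. Since $S_Y$ is strictly decreasing on $\mathcal G$, the function $c_\tau$ is a non-decreasing right-continuous step function that eventually equals $L$. For $t\in(0,L]$, set

$$\pi_\tau(t)=\min\{r\ge0:c_\tau(r)\ge t\}.$$

The algorithm $\mathsf{INDEX}$ applies to instances with sizes at most $L$. Each job $i$ independently draws $\tau_i\sim\mu$ and a uniform label $\xi_i\in[0,1]$. It is queried if it is unfinished at age $\tau_i$. Its work at age $t$ has the *index* $\pi_{\tau_i}(t)$ before the query, and $\pi_{\tau_i}(x_i)$ after it. The *key* of this work is the pair (index, $\xi_i$).

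The algorithm always runs the job whose next work has the lexicographically smallest key. Keys never decrease along a job, so all the work is executed in the order of the keys.

**Lemma 3.2.** *If the sizes in $\mathcal J$ are at most $L$ and $\sup_t|S_{\mathcal J}(t)-S_Y(t)|\le\delta$, then*

$$\mathbf E[\mathsf{INDEX}(\mathcal J)]\le\frac{N^2}2\Gamma_Y(w)+(N+4\delta N^2)L.$$

The error term is too large when a few jobs are much longer than the others. Algorithm 1 handles such jobs with two thresholds. It queries every job that outlives the first one, and postpones those whose size exceeds the second.

**Algorithm 1:** $\mathsf{DELAY}$, index algorithm with delayed queries

> **Input:** $N$ jobs, a finitely supported size distribution $Z$, parameters $w\ge0$ and $\varepsilon\in(0,\frac12]$
>
> 1. Set $\ell=Q_Z(\varepsilon)$, $L=Q_Z(\varepsilon^2)$ and $Y=\min\{Z,L\}$.
> 2. Compute $\mu$ and the functions $\pi_\tau$ for $(Y,w)$. Draw $\tau_i$ and $\xi_i$ for each job.
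> 3. Process work in increasing order of keys. Job $i$ has index $\pi_{\tau_i}(t)$ at age $t$ until it is queried.
> 4. If job $i$ is unfinished at age $\min\{\tau_i,\ell\}$, query it. If $x_i\le L$, its index becomes $\pi_{\tau_i}(x_i)$. Otherwise, set it aside.
> 5. When only jobs set aside remain, finish them in increasing order of size.
>
> If more than $(w+3\varepsilon)N$ queries would be needed, stop querying and finish the jobs in any order.

**Lemma 3.3.** *If $N\ge\varepsilon^{-5}$ and $\sup_t|S_{\mathcal J}(t)-S_Z(t)|\le\varepsilon^5$, then*

$$\mathbf E[\mathsf{DELAY}(\mathcal J)]\le(\rho_Y(w)+65\varepsilon)\,\mathsf{OPT}(\mathcal J).$$

### 3.3 The optimal competitive ratio

Let $\rho^{(K)}(w)$ be the supremum of $\rho_Y(w)$ over distributions that are uniform on a list of $K$ positive numbers, with repetitions allowed. Comparing Lemmas 3.1 and 3.3 shows that this finite-dimensional family approximates $\rho$.

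**Lemma 3.4.** *For $K\ge32$ and $w\ge0$, we have $\rho^{(K)}(w)\le\rho(w)\le\rho^{(K)}(w)+70K^{-1/5}$.*

Running Algorithm 1 with the empirical distribution of a sample gives the main result.

**Theorem 3.5.** *There is an absolute constant $C$ such that, for all $N\ge1$ and $0\le B\le N$,*

$$\rho(B/N)-CN^{-1/6}\ \le\ \mathsf R(N,B)\ \le\ \rho(B/N)+CN^{-1/12}.$$

## 4 Queries at the start are not enough

The lower bound (1) can be written $(w+\sqrt2(1-w))^2$. Its square root is the chord joining $\sqrt{\rho(0)}$ to $\sqrt{\rho(1)}$. Since $\sqrt\rho$ is convex, beating (1) at one budget is enough to beat it at all intermediate budgets.

We do this at $w=1/2$. We query $20\%$ of the jobs at once, and never query another $44\%$. The remaining $36\%$ are first run up to a random low quantile of the size distribution. More than one sixth of them finish by then, so the budget is respected.

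**Theorem 4.1.** *We have $\rho(1/2)\le36/25$. Consequently, for $w\in[0,1]$,*

$$\rho(w)\le\Big(w+\sqrt2(1-w)-\big(\sqrt2-\tfrac75\big)\min\{w,1-w\}\Big)^2\le2-w-\tfrac15w(1-w).$$

As $\frac15>3-2\sqrt2$, combining Theorems 3.5 and 4.1 with (1) gives a separation.

**Corollary 4.2.** *If $B/N\to w\in(0,1)$, then $\lim\mathsf R(N,B)$ is strictly smaller than the asymptotic ratio of every algorithm that makes all its queries at time $0$.*

Section 4.2 of [1] argues informally that all queries should be made at the start, and the corollary shows that this is not the case. That argument examines algorithms that postpone their first query. It does not cover algorithms that use early queries to decide how long the later ones should wait.

Finally, Pareto sizes show that the value $36/25$ is within $2\%$ of the optimum.

**Theorem 4.3.** *For $w\in[0,1]$, we have $\rho(w)\ge\frac{96}{49}\big(1-\frac3{10}w\big)^2$. In particular, $\rho(1/2)>1.415$.*

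## 5 Conclusion

The optimal asymptotic ratio of $B$-clairvoyant scheduling is $\rho(B/N)$, and reaching it requires delayed queries. We do not have a closed form for $\rho$, and our explicit bounds on it do not coincide. The error terms are not optimized either, so the guarantees of [1, 2] remain better for small instances.

# Omitted proofs

## A A single job with a delayed query

### A.1 Intermediate results

Since $S$ is non-increasing,

$$M(a)+rS(a)\ge M(a+r). \tag{3}$$

It follows that $M=V_0\le V_\tau\le V_\infty$.

Each $V_\mu$ is concave and non-decreasing, with $0\le V_\mu(r)\le r$. For any function $V$ with these properties, $\sup_r\{V(r)-ru\}=\int_0^\infty(V'(r)-u)_+\,dr$. Integrating in $u$ gives

$$\tfrac12\|V'\|^2=\int_0^1\sup_{r\ge0}\{V(r)-ru\}\,du. \tag{4}$$

In particular, $\|V'\|$ is monotone in $V$ on this class of functions.

**Lemma A.1.** *For $s,v\in(0,1]$ and $r\ge0$, we have $S(Q(s))\le s$ and*

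$$V_\infty(r)\le rv+\int_0^\infty S(t)\,\mathbb 1(S(t)>v)\,dt, \tag{5}$$

$$V_{Q(s)}(r)\le rv+\int_0^\infty\big[(S(t)-v)_++v\,\mathbb 1(S(t)>s)\big]\,dt. \tag{6}$$

*Proof.* By right-continuity, $S(t)>v$ if and only if $t<Q(v)$. This gives the first claim, and (5) follows by taking $a=Q(v)$ in the definition of $V_\infty$. For (6), the inequality $S\le(S-v)_++v$ yields

$$M(Q(s)+r)\le\int_0^\infty(S-v)_++v\,(Q(s)+r),$$

and $Q(s)=\int_0^\infty\mathbb 1(S>s)$. □

### A.2 Proof of Lemma 2.1

*Proof.* **Item 1.** Since $V_\mu\ge M$ and $M'=S$, Equation (4) gives $\rho_X\ge1$. For $w\ge1$, the measure $\delta_0$ is feasible and gives equality. The measure $\delta_\infty$ is always feasible. Using (5) with $v=u$ in (4) gives $\frac12\|V_\infty'\|^2\le\|S\|^2$, so $\rho_X\le2$.

**Item 2.** Take $S(t)=e^{-t}$. Then $V_0(r)=1-e^{-r}$, $V_\infty(r)=\min\{r,1\}$, and $M(\tau+r)=S(\tau)V_0(r)+1-S(\tau)$. As $V_0\le V_\infty\le1$, we get

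$$V_\tau\ge S(\tau)V_0+(1-S(\tau))V_\infty.$$

Hence $V_\mu\ge wV_0+(1-w)V_\infty$ for every feasible $\mu$. By (4) and $\|S\|^2=\frac12$,

$$\rho(w)\ge w^2+4(1-\tfrac1e)w(1-w)+2(1-w)^2,$$

which is the claimed expression.

**Item 3.** Both $V_\mu'$ and $\int S\,d\mu$ are linear in $\mu$. The triangle inequality shows that each $\sqrt{\rho_X}$ is convex, and so is their supremum $\sqrt\rho$. Thus $\rho$ is convex. It is non-increasing by definition, and item 2 gives $\rho(w)\ge\rho(0)-4w/e$. All its slopes therefore lie in $[-4/e,0]$, and $4/e<3/2$. □

## B Optimal $B$-clairvoyant job scheduling

### B.1 Proof of Lemma 3.1

*Proof.* Fix a job $i$, and condition on the other sizes and on the randomness of the algorithm. Consider the auxiliary run in which job $i$ never finishes, stopped at the time $T_i$ when $i$ is first queried. Let $\tau_i$ be its age at that time, with $T_i=\tau_i=\infty$ if it is never queried. The auxiliary run does not depend on $x_i$, and the real run agrees with it until $i$ finishes or is queried.

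Job $i$ is queried whenever $x_i>\tau_i$, so $\sum_i\mathbf E[S(\tau_i)]\le wN$. The average $\mu$ of the laws of $\tau_1,\dots,\tau_N$ is therefore feasible for $\Gamma_X(w)$.

Fix $t,r\ge0$. In the real run, let $H_i$ be the work done on job $i$ by time $t$, plus $r$ if the job is unfinished at that time.

- Suppose $t<T_i$, and let $a$ be the age of $i$ at time $t$ in the auxiliary run. Then $H_i=\min\{x_i,a\}+r\mathbb 1(x_i>a)$. Its conditional expectation is $M(a)+rS(a)\ge V_\infty(r)$.
- Suppose $t\ge T_i$. Then job $i$ is either finished or has age at least $\tau_i$, so $H_i\ge\min\{x_i,\tau_i+r\}$. Its conditional expectation is at least $M(\tau_i+r)$.

In both cases the conditional expectation is at least $V_{\tau_i}(r)$. Let $F(t)$ be the expected number of unfinished jobs at time $t$. The total work done by then is at most $t$, so summing over $i$ gives

$$t+rF(t)\ge NV_\mu(r).$$

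Consequently, $F(t)>uN$ whenever $t<N\sup_r\{V_\mu(r)-ru\}$. By (4),

$$\mathbf E[\mathsf{ALG}]=\int_0^\infty F(t)\,dt=N\int_0^1\big|\{t:F(t)>uN\}\big|\,du\ge\frac{N^2}2\|V_\mu'\|^2\ge\frac{N^2}2\Gamma_X(w).\qquad\square$$

### B.2 Proof of Lemma 3.2

*Proof.* In this proof, $S$, $M$ and $V_\tau$ refer to $Y$. Rounding $\tau$ down to $\mathcal G$ preserves $S(\tau)$ and does not increase $V_\tau$. By (4), we may restrict $\mu$ to $\mathcal G$. Then $\|V_\mu'\|^2$ is a convex quadratic function on a nonempty polytope, so it attains its minimum.

We first check that, for $\tau\in\mathcal G$,

$$V_\tau(r)=\min_{c\in\mathcal G}\{W_\tau(c)+rS(c)\}. \tag{7}$$

For $c\le\tau$, the expression in braces is $M(c)+rS(c)$. For $c\ge\tau$, it is $\mathbf E[Y\mathbb 1(Y\le c)+(\tau+r)\mathbb 1(Y>c)]$, and its minimum over such $c$ is $M(\tau+r)$. The infimum defining $V_\infty$ is attained on $\mathcal G$, and its terms with $a>\tau$ are at least $M(\tau+r)$ by (3). This proves (7), which implies $V_\tau'(r)=S(c_\tau(r))$.

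Job $j$ finishes with index $R_j=\pi_{\tau_j}(x_j)$, and $D(i,j)$ is the amount of work of job $i$ with key below $(R_j,\xi_j)$. Hence $\mathbf E[D(i,j)]=d(x_i,x_j)$ for a function $d\ge0$ that does not depend on the other jobs.

**Sizes distributed as $Y$.** Suppose that $x_i$ and $x_j$ are independent copies of $Y$. Given $\tau_i=\tau$, we have $R_i>r$ if and only if $x_i>c_\tau(r)$. Thus

$$\mathbf P(R_i>r\mid\tau_i=\tau)=V_\tau'(r),\qquad \mathbf E[\min\{R_i,r\}\mid\tau_i=\tau]=V_\tau(r).$$

The work of job $i$ with index at most $r$ is $x_i$ if $x_i\le c_\tau(r)$, and $\min\{c_\tau(r),\tau\}$ otherwise. Its conditional expectation is

$$W_\tau(c_\tau(r))=V_\tau(r)-rV_\tau'(r)=\mathbf E[R_i\mathbb 1(R_i\le r)\mid\tau_i=\tau].$$

Taking left limits, the expected work with index strictly below $r$ is $\mathbf E[R_i\mathbb 1(R_i<r)\mid\tau_i=\tau]$. Ties are broken fairly, and $R_i,R_j$ are i.i.d. with survival function $V_\mu'$. Therefore

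$$\mathbf E[D(i,j)]=\mathbf E\Big[R_i\big(\mathbb 1(R_i<R_j)+\tfrac12\mathbb 1(R_i=R_j)\big)\Big]=\tfrac12\mathbf E[\min\{R_i,R_j\}]=\tfrac12\Gamma_Y(w).$$

**Changing the distribution.** Write $D(i,j)=\int_0^L\chi_t\,dt$, where $\chi_t$ indicates that $t\le x_i$ and that the work of job $i$ at age $t$ has key below $(R_j,\xi_j)$. Fix $t$ and the random draws of both jobs. The functions $\pi_\tau$ are non-decreasing, so $\chi_t$ is the indicator of an interval in each of the variables $x_i,x_j$ when the other is fixed.

The probabilities of an interval under the law of $Y$ and under the empirical law of $\mathcal J$ differ by at most $2\delta$. Replacing the laws of the two variables one at a time gives

$$\frac1{N^2}\sum_{i,j}d(x_i,x_j)\le\tfrac12\Gamma_Y(w)+4\delta L.$$

Adding $\sum_ix_i\le NL$ concludes the proof. □

### B.3 Proof of Lemma 3.3

*Proof.* Let $\delta=\varepsilon^5\le\varepsilon^2/2$. The choice of $\ell$ and $L$ implies

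$$S_{\mathcal J}\ge\varepsilon/2\ \text{ on }[0,\ell),\qquad S_{\mathcal J}\ge\varepsilon^2/2\ \text{ on }[0,L),\qquad S_{\mathcal J}(L)\le2\varepsilon^2. \tag{8}$$

We first analyze the algorithm without its limit on the number of queries.

**Comparison with $\mathsf{INDEX}$.** Let $\mathcal J'$ have sizes $x_i'=\min\{x_i,L\}$. Run $\mathsf{INDEX}$ on $\mathcal J'$ with the same draws, and denote its delays by $D'$. Put $P_{ij}=D(i,j)+D(j,i)$, and define $P'_{ij}$ in the same way. Note that $P'_{ij}\ge\min\{x'_i,x'_j\}$. Call a job *long* if its size exceeds $L$, and *short* otherwise. A short job finishes with the same key in both runs, and an earlier query can only raise the keys of a job.

- If $i$ and $j$ are short, then $P_{ij}\le P'_{ij}$.
- If $i$ is short and $j$ is long, then $D(i,j)=x_i$ and $D(j,i)\le\min\{\ell,P'_{ij}\}$. Since $P'_{ij}\ge x_i$, we get $P_{ij}\le P'_{ij}+\min\{x_i,\ell\}$.
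- If both are long, then $P_{ij}\le\min\{x_i,x_j\}+\ell\le P'_{ij}+(\min\{x_i,x_j\}-L)+\ell$.

There are $NS_{\mathcal J}(L)$ long jobs, and $\sum_i\min\{x_i,\ell\}=N\int_0^\ell S_{\mathcal J}$. Summing over pairs gives

$$\mathsf{DELAY}(\mathcal J)\le\mathsf{INDEX}(\mathcal J')+\mathsf{OPT}(\mathcal J)-\mathsf{OPT}(\mathcal J')+N^2S_{\mathcal J}(L)\int_0^\ell S_{\mathcal J}. \tag{9}$$

By (8) and (2), the last term is at most $4\varepsilon N^2\|S_{\mathcal J}\|^2\le8\varepsilon\,\mathsf{OPT}(\mathcal J)$.

**Cost of $\mathsf{INDEX}$.** We have $|S_{\mathcal J'}-S_Y|\le\delta$, so $\|S_Y\|^2\le\|S_{\mathcal J'}\|^2+2\delta L$. Lemma 3.2, together with (2), $\rho_Y\le2$ and $N\delta\ge1$, gives

$$\mathbf E[\mathsf{INDEX}(\mathcal J')]\le\rho_Y(w)\,\mathsf{OPT}(\mathcal J')+7\delta N^2L.$$

By (8) and (2), $\mathsf{OPT}(\mathcal J)\ge\varepsilon^4N^2L/8$. Hence $7\delta N^2L\le56\varepsilon\,\mathsf{OPT}(\mathcal J)$. Since $\rho_Y\ge1$, the right side of (9) has expectation at most $(\rho_Y(w)+64\varepsilon)\,\mathsf{OPT}(\mathcal J)$.

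**Number of queries.** A queried job satisfies $x_i>\ell$ or $x'_i>\tau_i$. At most $(\varepsilon+\delta)N$ jobs satisfy the first condition. The events $\{x'_i>\tau_i\}$ are independent, and their probabilities sum to $N\int S_{\mathcal J'}\,d\mu\le(w+\delta)N$. As $2\delta\le\varepsilon$, Hoeffding's inequality shows that more than $(w+3\varepsilon)N$ queries are needed with probability at most $e^{-2\varepsilon^2N}$.

Any schedule without idle time costs at most $N\sum_ix_i\le N\,\mathsf{OPT}(\mathcal J)$. Enforcing the limit therefore increases the ratio by at most $Ne^{-2\varepsilon^2N}\le1/(2\varepsilon^4N)\le\varepsilon$. □

### B.4 Proof of Lemma 3.4

We use the Dvoretzky–Kiefer–Wolfowitz inequality [10]. If $\hat S$ is the empirical survival function of $k$ independent samples from a law with survival function $S$, then

$$\mathbf P\big(\sup_t|\hat S(t)-S(t)|>\delta\big)\le2e^{-2k\delta^2}. \tag{10}$$

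*Proof.* The first inequality is immediate. For the second, fix $X$ and set $\varepsilon=K^{-1/5}\le\frac12$. Let $Z$ be uniform on the list $Q_X((k-\frac12)/K)$, $1\le k\le K$. Then $|S_Z-S_X|\le1/(2K)$. The distribution $Y$ in Algorithm 1 is also uniform on a list of $K$ positive numbers.

Run $\mathsf{DELAY}$ with $(Z,w,\varepsilon)$ on $N\ge K$ independent copies of $X$. By (10), the event $A_N$ that the hypothesis of Lemma 3.3 fails has probability tending to $0$. By symmetry and integrability, it contributes at most $N^2\,\mathbf E[x_1\mathbb 1(A_N)]=o(N^2)$ to the expected cost. Moreover,

$$\mathbf E[\mathsf{OPT}]=N\,\mathbf E[X]+\binom N2\|S_X\|^2. \tag{11}$$

The algorithm makes at most $(w+3\varepsilon)N$ queries, so Lemmas 3.1 and 3.3 give

$$\frac{N^2}2\Gamma_X(w+3\varepsilon)\le\big(\rho^{(K)}(w)+65\varepsilon\big)\frac{N^2}2\|S_X\|^2+o(N^2).$$

Letting $N\to\infty$ and taking the supremum over $X$ yields $\rho(w+3\varepsilon)\le\rho^{(K)}(w)+65\varepsilon$. The Lipschitz bound of Lemma 2.1 concludes the proof. □

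### B.5 Proof of Theorem 3.5

*Proof.* **Upper bound.** Set $\varepsilon=N^{-1/12}$ and $w=B/N-5\varepsilon$. If $w<0$, use round-robin. Its ratio is at most $2\le\rho(B/N)+8\varepsilon$ by Lemma 2.1.

Otherwise, $\varepsilon\le1/5$. Query $k=\lceil\varepsilon N\rceil\le2\varepsilon N$ jobs drawn uniformly with replacement, and let $Z$ be the empirical distribution of their sizes. Then run $\mathsf{DELAY}$ on all $N$ jobs with $(Z,w,\varepsilon)$ and fresh randomness. The total number of queries is at most $2\varepsilon N+(w+3\varepsilon)N=B$.

By (10), the hypothesis of Lemma 3.3 fails with probability at most $2e^{-2k\varepsilon^{10}}\le2e^{-2N^{1/12}}$, and in that case the ratio is at most $N$. Using Lemma 2.1, the competitive ratio is at most

$$\rho(w)+65\varepsilon+2Ne^{-2N^{1/12}}\le\rho(B/N)+73N^{-1/12}+2Ne^{-2N^{1/12}}.$$

**Lower bound.** If $Y$ is uniform on a list of $K$ numbers, then $S_Y\le KS_Y^2$, so $\mathbf E[Y]\le K\|S_Y\|^2$. Apply Lemma 3.1 and (11) to $N$ independent copies of $Y$, and take the supremum over $Y$. This gives

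$$\mathsf R(N,B)\ge\frac{\rho^{(K)}(B/N)}{1+2K/N}\ge\rho(B/N)-70K^{-1/5}-\frac{4K}N$$

for $K\ge32$. It remains to choose $K=\max\{32,\lceil N^{5/6}\rceil\}$. □

## C Queries at the start are not enough

### C.1 Proof of Theorem 4.1

*Proof.* Fix a size distribution $X$. We construct a measure $\mu$, feasible for $w=\frac12$, with $\|V_\mu'\|^2\le1.44\,\|S\|^2$.

**The query ages.** Let $\lambda=0.2$, $m=0.36$, $\gamma=0.44$ and $\alpha=\lambda+m=1-\gamma$. For $z\in[0,m]$, set

$$s(z)=0.55+\sqrt{\frac{0.42z+z^2/4}{0.96}}.$$

This function is increasing, and $s(m)<1$. Define

$$\mu=\lambda\delta_0+\gamma\delta_\infty+\int_0^m\delta_{Q(s(z))}\,dz.$$

The measure $\sqrt z\,dz$ on $[0,m]$ has mass $0.144$ and barycenter $0.216$. By Lemma A.1 and Jensen's inequality,

$$\int S\,d\mu\le\lambda+\int_0^ms(z)\,dz\le0.398+0.144\sqrt{\frac{0.42+0.054}{0.96}}<0.398+\frac{0.144}{\sqrt2}<\frac12.$$

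Let $\beta(p)$ be the length of the interval $\{z\in[0,m]:s(z)<p\}$. It vanishes for $p\le0.55$, and for all $p$,

$$0.42\,\beta(p)+\tfrac14\beta(p)^2\le0.96\,(p-0.55)^2. \tag{12}$$

**Reduction to one variable.** Let $b=0.52$, and define the continuous function

$$h(\theta)=\begin{cases}\theta&\text{if }0\le\theta\le\frac13,\\ 9\theta-\frac83&\text{if }\frac13\le\theta\le\frac{11}{27},\\ 1&\text{if }\frac{11}{27}\le\theta\le1.\end{cases}$$

We write $h^{-1}$ for its inverse on $[0,\frac{11}{27}]$. Note that $b>\frac{11}{27}$ and $2\int\theta\,dh(\theta)=\frac{49}{81}$.

Given $\theta\in(0,1]$ and $\zeta\in[0,m]$, we bound the components of $V_\mu$ separately:

- for the atom at $0=Q(1)$ and for $z\ge\zeta$, we use (6) with $v=\theta$;
- for $z<\zeta$, we use $V_\tau(r)\le r$;
- for the atom at $\infty$, we use (5) with $v=h(\theta)$.

This gives $V_\mu(r)-ru\le\int_0^\infty k(S(t))\,dt$ for all $r$, where

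$$u=(\alpha-\zeta)\theta+\zeta+\gamma h(\theta),$$

$$k(p)=(\alpha-\zeta)(p-\theta)_++\theta\,(\beta(p)-\zeta)_++\gamma p\,\mathbb 1(p>h(\theta)).$$

Move $(\theta,\zeta)$ along the three segments $(0,0)\to(b,0)\to(b,m)\to(1,m)$. Then $u$ increases continuously from $0$ to $1$. Denoting by $k_u$ the corresponding function $k$, we obtain from (4)

$$\|V_\mu'\|^2\le\int_0^\infty\Phi(S(t))\,dt,\qquad\text{where}\quad\Phi(p)=2\int_0^1k_u(p)\,du.$$

It suffices to prove that $\Phi(p)\le1.44\,p^2$ on $[0,1]$.

**Computation of $\Phi$.** Write $\beta=\beta(p)$. On the first segment, $du=\alpha\,d\theta+\gamma\,dh(\theta)$. Using $\int(p-\theta)_+\,dh(\theta)=\int_0^ph$, its contribution to $\Phi(p)$ is

$$\alpha^2\big(p^2-(p-b)_+^2\big)+2\gamma^2p^2+2\alpha\gamma\Big(\int_0^ph+p\,h^{-1}(p)\Big)+\Big(\alpha b^2+\tfrac{49}{81}\gamma\Big)\beta.$$

On the second segment, $du=(1-b)\,d\zeta$, and the contribution is

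$$(1-b)\big((\alpha^2-\lambda^2)(p-b)_++b\beta^2\big).$$

On the third, $du=\lambda\,d\theta$, and the contribution is $\lambda^2(p-b)_+^2$. Since $\alpha^2+3\alpha\gamma+2\gamma^2=1+\gamma=1.44$, the sum is

$$\Phi(p)=1.44\,p^2-\alpha\gamma\,\Delta(p)+(\alpha^2-\lambda^2)(p-b)_+(1-p)+\Big(\alpha b^2+\tfrac{49}{81}\gamma\Big)\beta+b(1-b)\beta^2,$$

where

$$\Delta(p)=3p^2-2\int_0^ph-2p\,h^{-1}(p)=\begin{cases}0&\text{if }p\le\frac13,\\[2pt] \frac89(p-\frac13)(3-7p)&\text{if }\frac13\le p\le\frac{11}{27},\\[2pt] (\frac53p-\frac79)^2&\text{if }p\ge\frac{11}{27}.\end{cases}$$

As $\frac{11}{27}<\frac37$, we have $\Delta\ge0$. This settles the case $p\le b$, in which $\beta=0$.

Now let $p\in[b,1]$. We have $\alpha b^2+\frac{49}{81}\gamma<0.42$ and $b(1-b)<\frac14$, so (12) gives

$$1.44\,p^2-\Phi(p)\ge g(p):=0.2464\,\big(\tfrac53p-\tfrac79\big)^2-0.2736\,(p-b)(1-p)-0.96\,(p-0.55)^2.$$

The quadratic $g$ is concave, because $0.2464\cdot\frac{25}9+0.2736<0.96$. At the endpoints,

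$$g(b)=0.2464\cdot\tfrac{16}{2025}-0.000864>0,\qquad g(1)=0.2464\cdot\tfrac{64}{81}-0.1944>0.$$

Thus $g>0$ on $[b,1]$, which proves $\rho(1/2)\le36/25$.

**Other budgets.** The convex function $\sqrt\rho$ is at most $\sqrt2$, $\frac65$ and $1$ at the points $0$, $\frac12$ and $1$. Linear interpolation gives the first bound of the theorem.

For $w\le\frac12$, that bound equals

$$2-\big(8-\tfrac{24}5\sqrt2\big)w+\big(2\sqrt2-\tfrac{12}5\big)^2w^2\le2-\tfrac65w+\tfrac15w^2.$$

For $w\ge\frac12$, it equals

$$\big(1+\tfrac25(1-w)\big)^2\le1+\tfrac45(1-w)+\tfrac15(1-w)^2.$$

Both right sides are equal to $2-w-\frac15w(1-w)$. □

### C.2 Proof of Theorem 4.3

*Proof.* Take $S(t)=(1+t)^{-2}$. Then $\|S\|^2=\frac13$ and $M(t)=1-\frac1{1+t}$. Also, $V_\infty(r)=r$ for $r\le\frac12$, and $V_\infty(r)=1-\frac1{4r}$ for $r\ge\frac12$.

Let $\varphi$ equal $1.3$ on $[0,\frac13)$, $1$ on $[\frac13,\frac12]$, and $(2r)^{-3/2}$ for $r>\frac12$. Then $\|\varphi\|^2=0.98$. We will show that, for all $\tau$,

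$$\int_0^\infty\varphi\,V_\tau'\ \ge\ 0.8-0.24\,S(\tau). \tag{13}$$

Integrating (13) against a feasible $\mu$ and applying the Cauchy–Schwarz inequality gives $\rho(w)\ge3(0.8-0.24w)^2/0.98$, which is the theorem.

The measure $\nu=-d\varphi$ has an atom of mass $0.3$ at $\frac13$, and density $3(2r)^{-5/2}$ on $(\frac12,\infty)$. Define

$$I(T)=\int_{1/2}^\infty\frac{d\nu(r)}{T+r}=\int_0^1\frac{6y^4}{1+2Ty^2}\,dy.$$

Direct integration gives

$$I(0)=\frac65,\qquad I(1)=\frac{3\arctan\sqrt2}{2\sqrt2}-\frac12<0.5133,\qquad I(\tfrac32)=\frac{2\pi}{9\sqrt3}<0.4031.$$

By Fubini's theorem, $\int\varphi V_\tau'=\int V_\tau\,d\nu$. For $\tau=\infty$, this equals $0.1+1-I(0)/4=0.8$. For finite $\tau$ and $T=1+\tau$, it equals $0.8-G(T)$, where

$$G(T)=0.3\Big(\frac1{T+1/3}-\frac23\Big)_++\int_{1/2}^\infty\Big(\frac1{T+r}-\frac1{4r}\Big)_+d\nu(r).$$

We must prove that $G(T)\le0.24/T^2$ for $T\ge1$. For $T\ge\frac32$, the first term vanishes, and the substitution $r=Ty$ shows that $G(T)$ is proportional to $T^{-5/2}$. It is therefore enough to consider $T\in[1,\frac32]$. On this interval,

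$$G(T)=\max\{I(T)-0.3,\ \tilde I(T)-0.5\},\qquad\text{where}\quad\tilde I(T)=I(T)+\frac{0.3}{T+1/3}.$$

Both $I$ and $\tilde I$ are integrals of $1/(T+r)$ against a positive measure. The Cauchy–Schwarz inequality gives $II''\ge2(I')^2$, so $1/I$ is concave, and the same holds for $1/\tilde I$. The inequalities

$$I(T)\le\frac{0.9415}{T+5/6},\qquad\tilde I(T)\le\frac{1.231}{T+2/3}$$

hold at $T=1$ and $T=\frac32$ by the values above. By concavity of the reciprocals, they hold on $[1,\frac32]$.

It remains to check that $f_1\ge0.9415$ and $f_2\ge1.231$ on $[1,\frac32]$, where

$$f_1(T)=\Big(T+\frac56\Big)\Big(0.3+\frac{0.24}{T^2}\Big),\qquad f_2(T)=\Big(T+\frac23\Big)\Big(0.5+\frac{0.24}{T^2}\Big).$$

Both functions are convex, so they lie above their tangents. We have $f_1(\frac43)=0.9425$ and $f_1'(\frac43)=-0.00375$, so $f_1>0.9418$ on the interval. We have $f_2(1.05)>1.232$ and $0<f_2'(1.05)<0.006$, so $f_2>1.2317$ on the interval. This proves (13). □
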